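\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Leb}{\mathscr{L}}
\newcommand{\Meas}{\mathscr{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mov}{\mathrm{mov}}
\newcommand{\Dirac}{\boldsymbol{\delta}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}[Definition]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}
\theoremstyle{plain}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Theorem}[Definition]{Theorem}

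\title{Structure and uniqueness of optimal transport paths\\ with singular sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maas, Rumpf and Simon proved that minimizing paths exist for a transport model in which a
source term is charged by the time integral of the square of a convex functional with linear
growth. We determine these paths. We treat arbitrary finite measures, any power $q\ge1$ in
place of the square, and any even convex penalty that vanishes only at the origin. Minimizers
exist, the dual problem has a bounded solution, and this one potential characterizes all
minimizers as superpositions of straight particle trajectories. Singular sources act only on
mass at rest, and they can be avoided when the data are densities. If one of the two measures
does not charge Lipschitz hypersurfaces, the momentum is unique, and in the $L^2(L^2)$ model
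the whole geodesic is unique. Under the same hypothesis we parametrize all minimizers for the
Huber and $L^1$ penalties and decide when there is only one. We also prove the numerical
observation that the $L^1$-norm of the source is nearly constant in time. Finally, for $q=2$
the square root of the minimal energy is a metric only for the $L^1$ penalty. For every
penalty we construct metrics for which the minimizers are geodesics.
\end{abstract}

\section{Transport with a convex penalty on the source}\label{sec:model}

When images are interpolated by optimal transport, their total intensities usually differ, and
some of their structures should fade rather than travel. A common remedy starts from the
formula of Benamou and Brenier \cite{BB}, which expresses the squared Wasserstein distance as
the least kinetic energy of a density $\theta$ moving with velocity $v$ in a convex set
$D\subset\R^d$. One adds a source $z$ to the continuity equation,
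\begin{equation}\label{eq:source}
 \partial_t\theta+\dv(\theta v)=z ,
\end{equation}
and pays for it. We study costs that do not depend on $\theta$, namely path energies
\begin{equation}\label{eq:formal}
 \E[\theta,v,z]=\int_0^1\!\!\int_D\theta|v|^2\dd x\dd t
 +\frac1\delta\int_0^1\Big(\int_D r(z)\dd x\Big)^q\dd t
\end{equation}
with $\delta>0$, $q\ge1$ and $r$ convex. Write $\W^2$ for the least energy with prescribed end
points $\mu_A,\mu_B$.

The $L^2(L^2)$ model $q=1$, $r(s)=s^2$ is due to Maas, Rumpf, Sch\"onlieb and Simon
\cite{MRSS}, who proved that geodesics exist. To admit sources on points and lines, Maas, Rumpf
and Simon \cite{MRS} chose $q=2$ and $r$ of linear growth; see also \cite{MRS17,Simon}. Their
main examples are $r_0(s)=|s|$ and, for $\beta>0$, the Huber function
\begin{equation}\label{eq:huber}
 r_\beta(s)=\frac{s^2}{2\beta}\quad(|s|\le\beta),\qquad
 r_\beta(s)=|s|-\frac\beta2\quad(|s|>\beta).
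\end{equation}
Their main result \cite[Theorem 2.4]{MRS} gives a measure-valued minimizer. It also states that
$\W$ is a metric for which this minimizer is a constant speed geodesic. The existence proof is
by compactness and needs $q>1$ \cite[Remark 2.3]{MRS}. It does not tell what the minimizers look
like, how many there are, or where their singular sources lie.

We strengthen this theorem as follows. Items 1--3 hold for all $q\ge1$ and for $r$ of linear or
superlinear growth.
\begin{enumerate}
\item Minimizers exist (Theorem~\ref{thm:existence}). The dual problem is attained, and one
dual solution gives necessary and sufficient conditions for optimality
(Theorem~\ref{thm:characterization}).
\item Singular sources and sinks lie on two fixed compact sets and act only on mass at rest
(Proposition~\ref{prop:singular}). Between densities, \eqref{eq:formal} has a minimizer
consisting of functions (Theorem~\ref{thm:densities}).
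\item If $\mu_A$ or $\mu_B$ does not charge Lipschitz hypersurfaces, all minimizers have the
same momentum. They can differ only in the times at which resting mass fades in or out
(Theorem~\ref{thm:uniqueness}).
\item For $q=2$, the metric assertion of \cite[Theorem 2.4]{MRS} holds only if $r$ is a multiple
of $r_0$. Theorem~\ref{thm:metric} replaces it by a statement valid for every $r$.
\item For $q=2$ and $r=r_\beta$, under the hypothesis of item 3, we parametrize the set of
minimizers and give an exact criterion for uniqueness. For all data, the $L^1$-norm of the
source varies in time by at most $\beta|D|$ (Theorem~\ref{thm:huber}).
\end{enumerate}

The closest earlier results concern $r_0$. Piccoli and Rossi \cite{PR} proved a
Benamou--Brenier formula for their generalized Wasserstein distance, in which the total variation
of the source in space and time is penalized. Chizat, Peyr\'e, Schmitzer and Vialard
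\cite{CPSV1,CPSV2} identified the case $q=1$, $r=r_0$ with optimal partial transport, where
uniqueness for densities is due to Caffarelli and McCann \cite{CM} and Figalli \cite{Fi}. For
$r_0$, our static formula and the uniqueness of the transported part should be regarded as
versions of these results. The general theories of unbalanced transport \cite{CPSV2,LMS,SS}
require a cost that is $1$-homogeneous in the mass, which excludes both the Huber and the
$L^2(L^2)$ model. For the latter, Lee, Lai, Li and Osher \cite{LLLO} derived a dual problem and
a Monge formulation by formal calculations, following \cite{GLOP}. For the spatially constant
sources of \cite{GLOP}, Zhao and Jiang \cite{ZJ} recently proved a static--dynamic equivalence
within a class of uniformly bi-Lipschitz flows. We know of no earlier dual attainment or
uniqueness theorem for \eqref{eq:formal} with non-homogeneous $r$.

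We use Smirnov's decomposition of vector measures \cite{Sm} to pass to particles that are born
and die at free times. Transport with free end times, without a penalty on their distribution,
was studied in \cite{GKP}. Directions of motion are read off from a potential, as in the
theorems of Brenier and McCann \cite{Br,Mc}. The step specific to \eqref{eq:formal} is the
choice of this potential. We take the function closest to zero between a backward and a forward
Hopf--Lax evolution. Its largest modulus, and the set where this is attained, do not depend on
time, and this confines the singular sources.

The plan of the paper is the following. Section~\ref{sec:existence} gives the measure-valued
setting, a static formulation and existence. Section~\ref{sec:dual} treats the dual problem and
singular sources, Section~\ref{sec:unique} uniqueness, and Section~\ref{sec:metric} the metric
structure. In Section~\ref{sec:huber} we work out the Huber and $L^1$ penalties and give two
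examples.

\section{Existence of optimal paths and a static formulation}\label{sec:existence}

We use the measure-valued setting of \cite{MRS} on the closure of the domain. Thus
$D\subset\R^d$ is compact and convex with nonempty interior, $X=[0,1]\times D$, and
$\mu_A,\mu_B\in\Meas^+(D)$ are finite non-negative measures. We write $\Meas$ for spaces of
finite signed measures, $\Leb$ for Lebesgue measure on $D$ or $X$, $\Dirac_x$ for a Dirac mass,
and $\eta_t=\eta(t,\cdot)$. Throughout, $\delta>0$, $1\le q<\infty$, and
\[
 r:\R\to[0,\infty)\ \text{ is even, convex and vanishes exactly at $0$},\qquad
 a:=\lim_{s\to\infty}r(s)/s\in(0,\infty].
\]
For a signed measure on $D$ or $X$ with Lebesgue decomposition $\zeta=z\Leb+\zeta^\perp$ we put
$r(\zeta)=r(z)\Leb+a|\zeta^\perp|$, where $\infty\cdot0=0$. On $D$ we set
$R(\zeta)=r(\zeta)(D)$. If $a<\infty$, then $r$ is $a$-Lipschitz, so
\begin{equation}\label{eq:lip}
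 r(\zeta+\xi)\le r(\zeta)+a|\xi| .
\end{equation}
Let $\Z\subset\Meas(X)$ be the space of measures of the form $\zeta=\mathrm dt\otimes\zeta_t$.
For these the Lebesgue decomposition can be taken at each time, so that
$r(\zeta)=\mathrm dt\otimes r(\zeta_t)$.

\begin{Definition}[Paths and their energy]
A \emph{path} from $\mu_A$ to $\mu_B$ is a triple of finite measures
$\mu=\mathrm dt\otimes\mu_t$, $\nu=\mathrm dt\otimes\nu_t$, $\zeta=\mathrm dt\otimes\zeta_t$ on
$X$, which are non-negative, $\R^d$-valued and signed respectively, such that $t\mapsto\mu_t$ is
weak$^*$ continuous and
\begin{equation}\label{eq:CE}
 \int\partial_t\eta\dd\mu+\int\nabla\eta\cdot\mathrm d\nu+\int\eta\dd\zeta
 =\int\eta_1\dd\mu_B-\int\eta_0\dd\mu_A\qquad\text{for all }\eta\in C^1(X).
\end{equation}
Its energy is $\E=\int_0^1\cD_t\dd t$, where
$\cD_t=\int|v_t|^2\dd\mu_t+\frac1\delta R(\zeta_t)^q$ if $\nu_t=v_t\mu_t$, and $\cD_t=\infty$ if
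$\nu_t\not\ll\mu_t$. The infimum of the convex functional $\E$ is $\W^2=\W[\mu_A,\mu_B]^2$. A
path attaining it is \emph{optimal}.
\end{Definition}

The model of \cite{MRS} is the case $q=2$, $a=1$. We extend the source cost to all of
$\Meas(X)$ by
\[
 G(\zeta)=\frac1\delta\Big(\sup\Big\{\int_Xk(t)\dd r(\zeta):\ k\in C[0,1],\ k\ge0,\
 \|k\|_{L^{q'}}\le1\Big\}\Big)^q,\qquad \frac1q+\frac1{q'}=1 .
\]
Then $G(\zeta)=\frac1\delta\int_0^1R(\zeta_t)^q\dd t$ on $\Z$, and
$G(\zeta)=\frac1\delta r(\zeta)(X)$ if $q=1$.

\begin{Lemma}[The source cost]\label{lem:G}
\begin{enumerate}
\item[(a)] $G$ is convex and sequentially weak$^*$ lower semicontinuous.
\item[(b)] If $|\zeta'|\le|\zeta|$, then $G(\zeta')\le G(\zeta)$. If moreover $\zeta\in\Z$ and
$G(\zeta')=G(\zeta)<\infty$, then $|\zeta'|=|\zeta|$.
\item[(c)] If $q>1$ or $a=\infty$, then $G(\zeta)<\infty$ implies $\zeta\in\Z$.
\end{enumerate}
\end{Lemma}

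\begin{proof}
For open $U\subset\R^{1+d}$ the convex functional $\zeta\mapsto r(\zeta)(U)$ is sequentially
lower semicontinuous \cite[Theorem 2.34]{AFP}. By the layer cake formula and Fatou's lemma, so
is $\zeta\mapsto\int k\dd r(\zeta)$. This gives (a). Part (b) holds because $r$ is even and
strictly increasing on $[0,\infty)$. For (c), if $a=\infty$ then $\zeta^\perp=0$. If $q>1$, the
time marginal of $r(\zeta)$ has a density in $L^q$, and $|\zeta|\ll r(\zeta)$.
\end{proof}

A \emph{segment} is a point $\omega=(s,x,t,y)\in X\times X$ with $s\le t$. We also use
$s,x,t,y$ for the coordinate maps. The segment is \emph{at rest} if $x=y$, and \emph{moving}
otherwise. For $s<t$ we set
\[
 c(\omega)=\frac{|y-x|^2}{t-s},\qquad v_\omega=\frac{y-x}{t-s},\qquad
 \omega(\tau)=x+(\tau-s)v_\omega .
\]
For $s=t$ we set $c=0$ if $x=y$ and $c=\infty$ otherwise. The cost $c$ is a lower
semicontinuous, convex and $1$-homogeneous function of $(t-s,y-x)$. It therefore satisfies the
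triangle inequality, with equality when a segment is subdivided.

\begin{Definition}[Plans]
A \emph{plan} is a triple $\gamma=(\gamma^0,\gamma^+,\gamma^-)$ of finite non-negative measures
on segments, concentrated on $\{s=0,t=1\}$, $\{t=1\}$ and $\{s=0\}$ respectively. They describe
particles that survive, are born, and die. Integrals against $\gamma$ refer to the sum of the
three measures. We set
\[
 A_\gamma=x_\#(\gamma^0+\gamma^-),\quad B_\gamma=y_\#(\gamma^0+\gamma^+),\quad
 \sigma^+=(s,x)_\#\gamma^+,\quad\sigma^-=(t,y)_\#\gamma^-,
\]
\[
 F(\gamma)=\int c\dd\gamma+G(\sigma^++\sigma^-).
\]
The plan is \emph{regular} if $\sigma^\pm\in\Z$. We denote by $\Gamma$ the set of plans with
$A_\gamma=\mu_A$ and $B_\gamma=\mu_B$.
\end{Definition}

For $\gamma\in\Gamma$ and every bounded Borel function $\eta$ on $X$ the definitions give
\begin{equation}\label{eq:boundary}
 \int\big(\eta(t,y)-\eta(s,x)\big)\dd\gamma
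 =\int\eta_1\dd\mu_B-\int\eta_0\dd\mu_A-\int\eta\dd(\sigma^+-\sigma^-).
\end{equation}
A regular plan is concentrated on $\{s<t\}$. It \emph{induces} the triple
\begin{equation}\label{eq:induced}
 \mu_\tau=\int\one_{[s,t]}(\tau)\,\Dirac_{\omega(\tau)}\dd\gamma,\qquad
 \nu_\tau=\int\one_{[s,t]}(\tau)\,v_\omega\Dirac_{\omega(\tau)}\dd\gamma,\qquad
 \zeta=\sigma^+-\sigma^- .
\end{equation}

To go from paths to plans we use the following theorem of Smirnov \cite[Theorem C]{Sm}; see also
\cite[Theorem 5.1]{PS}. \emph{Let $T$ be a compactly supported $\R^n$-valued measure on $\R^n$
whose divergence is a finite measure. Assume that $T=P+Q$ with $|T|=|P|+|Q|$ and $\dv P=0$ forces
$P=0$. Then there is a finite measure $\Lambda$ on oriented simple rectifiable arcs $C$, with unit
tangents $\mathbf t_C$, such that
\[
 T=\int\mathbf t_C\,\mathcal H^1|_C\dd\Lambda,\qquad |T|=\int\mathcal H^1|_C\dd\Lambda ,
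\]
and the initial and terminal points of the arcs have distributions $(\dv T)^+$ and $(\dv T)^-$.}

\begin{Proposition}[Paths and plans]\label{prop:plans}
\begin{enumerate}
\item[(a)] A regular plan $\gamma\in\Gamma$ induces a path from $\mu_A$ to $\mu_B$ with
$\E\le\int c\dd\gamma+G(\zeta)\le F(\gamma)$.
\item[(b)] For every path from $\mu_A$ to $\mu_B$ with $\E<\infty$ there is a regular
$\gamma\in\Gamma$ with $F(\gamma)\le\E$. If equality holds, then $\gamma$ induces the path.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) The distributions of the birth and death times have no atoms. Hence $\mu_\tau$ is weak$^*$
continuous by dominated convergence. Also $|\nu|(X)\le\int|y-x|\dd\gamma<\infty$. Equation
\eqref{eq:CE} follows from \eqref{eq:boundary} by differentiating $\eta$ along each segment. The
pair $(\mu,\nu)$ is the image of $(1,v_\omega)\one_{[s,t]}(\tau)\dd\tau\dd\gamma$ under
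$(\tau,\omega)\mapsto(\tau,\omega(\tau))$. So $\nu=v\mu$, and Jensen's inequality gives
$\int|v|^2\dd\mu\le\int c\dd\gamma$. The last inequality is Lemma~\ref{lem:G}(b).

(b) Write $\nu=v\mu$ and $T=(1,v)\mu$, a measure on $\R^{1+d}$. By \eqref{eq:CE},
\[
 \dv T=(\Dirac_0\otimes\mu_A+\zeta^+)-(\Dirac_1\otimes\mu_B+\zeta^-),
\]
and this is the Jordan decomposition. If $T=P+Q$ with $|T|=|P|+|Q|$, then $P=kT$ with
$0\le k\le1$. If also $\dv P=0$, testing with the time coordinate gives $\int k\dd\mu=0$, so
$P=0$. Thus Smirnov's theorem applies.

The two identities for $T$ and $|T|$ show that $\Lambda$-almost every arc lies in $X$ and has
tangent $(1,v)/\sqrt{1+|v|^2}$ almost everywhere. Along such an arc, time is a Lipschitz function
of arc length with almost everywhere positive derivative. It is therefore strictly increasing
with an absolutely continuous inverse. So the arc is the graph of an absolutely continuous curve
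$\chi:[s,t]\to D$ with $\dot\chi=v(\cdot,\chi)$. The time component of the formula for $T$ yields
\begin{equation}\label{eq:kinetic}
 \int|v|^2\dd\mu=\int\!\!\int_s^t|\dot\chi|^2\dd\tau\dd\Lambda
 \ge\int c\big(s,\chi(s),t,\chi(t)\big)\dd\Lambda ,
\end{equation}
with equality only if almost all $\chi$ are affine.

Let $\gamma^0,\gamma^+,\gamma^-$ be the distributions of $(s,\chi(s),t,\chi(t))$ on the sets
$\{s=0,t=1\}$, $\{s>0,t=1\}$ and $\{s=0,t<1\}$. Arcs with $0<s<t<1$ are discarded. Then
$\gamma\in\Gamma$ and $\sigma^\pm\le\zeta^\pm$. Hence $\gamma$ is regular and $F(\gamma)\le\E$.
In case of equality, Lemma~\ref{lem:G}(b) gives $\sigma^\pm=\zeta^\pm$, so the discarded arcs
form a null set. Equality also holds in \eqref{eq:kinetic}, so the formula for $T$ becomes
\eqref{eq:induced}.
\end{proof}

By an \emph{optimal plan} we mean a regular plan that minimizes $F$ on $\Gamma$.

\begin{Theorem}[Existence and static formulation]\label{thm:existence}
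For all $\mu_A,\mu_B\in\Meas^+(D)$ there is an optimal plan, and $\W^2=\min_\Gamma F<\infty$.
The optimal paths are exactly the paths induced by optimal plans. For an optimal plan and its
path we have $\sigma^\pm=\zeta^\pm$.
\end{Theorem}

\begin{proof}
Take $\gamma^0=0$. Let $\gamma^+$ be the product of the uniform probability on
$[0,\frac12]\times D$ with $\Dirac_1\otimes\mu_B$, and let $\gamma^-$ be the product of
$\Dirac_0\otimes\mu_A$ with the uniform probability on $[\frac12,1]\times D$. This plan has
finite cost. The set $\Gamma$ is weak$^*$ compact and $F$ is lower semicontinuous, so $F$ has a
minimizer $\gamma$. If $q>1$ or $a=\infty$, it is regular by Lemma~\ref{lem:G}(c).

Let $q=1$ and $a<\infty$. Choose a Borel null set $N\subset[0,1]$ that carries the singular
parts of the time marginals of $\sigma^\pm$, and put $m=(\sigma^++\sigma^-)(N\times D)$. Replace
each segment $(s,x,1,y)$ of $\gamma^+$ with $s\in N$ by $(\tau,y,1,y)$, and each segment
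$(0,x,t,y)$ of $\gamma^-$ with $t\in N$ by $(0,x,\tau,x)$, where $\tau$ is uniformly distributed
in $[0,1]$. The new plan is regular, lies in $\Gamma$, and has no larger transport cost. Removing
the old segments lowers $G$ by exactly $am/\delta$, since $N\times D$ is Lebesgue null. Inserting
the new ones raises it by at most $am/\delta$, by \eqref{eq:lip}. So the new plan is optimal.

The formula for $\W^2$ and the description of the optimal paths now follow from
Proposition~\ref{prop:plans}. For an optimal plan, both inequalities in part (a) of that
proposition are equalities. Hence $|\sigma^+-\sigma^-|=\sigma^++\sigma^-$ by
Lemma~\ref{lem:G}(b).
\end{proof}

\begin{Remark}
For $q=1$ and linear growth, minimizing sequences may concentrate in time, as pointed out in
\cite[Remark 2.3]{MRS}. The theorem shows that a minimizer without such concentration
nevertheless exists. It also shows that $\W>0$ if $\mu_A\ne\mu_B$, since a path of zero energy
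has $\nu=0$ and $\zeta=0$.
\end{Remark}

\section{Dual potentials and the location of singular sources}\label{sec:dual}

We now construct one function that describes all optimal paths. A \emph{subsolution} is a
bounded Borel function $\phi$ on $X$ with
\begin{equation}\label{eq:sub}
 \phi(t,y)-\phi(s,x)\le c(s,x,t,y)\qquad\text{for all segments.}
\end{equation}
This is the integrated form of $\partial_t\phi+\frac14|\nabla\phi|^2\le0$. Subsolutions are
non-increasing in time, and the maximum and minimum of two subsolutions are subsolutions. A
segment is \emph{calibrated} if equality holds in \eqref{eq:sub}. Its subsegments are then
calibrated too. Put
\[
 G^*(\phi)=\sup_{\zeta\in\Z}\Big(\int\phi\dd\zeta-G(\zeta)\Big),\qquad
 J(\phi)=\int\phi_1\dd\mu_B-\int\phi_0\dd\mu_A-G^*(\phi).
\]
For bounded Borel functions we have
\begin{equation}\label{eq:solid}
 |\phi|\le|\psi|\quad\Longrightarrow\quad G^*(\phi)\le G^*(\psi),
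\end{equation}
because $\phi=k\psi$ with $|k|\le1$, and $G(k\zeta)\le G(\zeta)$. If $\phi$ is a subsolution,
$\gamma\in\Gamma$ is regular and $\zeta=\sigma^+-\sigma^-$, then \eqref{eq:boundary} gives
\begin{equation}\label{eq:weak}
 J(\phi)\le\int\phi_1\dd\mu_B-\int\phi_0\dd\mu_A-\int\phi\dd\zeta+G(\zeta)
 \le\int c\dd\gamma+G(\zeta).
\end{equation}
In particular $J(\phi)\le\W^2$.

\begin{Definition}[Potentials]\label{def:potential}
Let $f,g:D\to\R$ be bounded, with $f$ lower and $g$ upper semicontinuous and
$g(y)-f(x)\le|x-y|^2$ for all $x,y$. Set
\[
 \underline\phi(t,x)=\max_{y\in D}\big(g(y)-c(t,x,1,y)\big),\qquad
 \overline\phi(t,x)=\min_{y\in D}\big(f(y)+c(0,y,t,x)\big).
\]
The \emph{potential} generated by $(f,g)$ is
$\phi=\max\{\underline\phi,\min\{0,\overline\phi\}\}$.
\end{Definition}

By the triangle inequality for $c$, the functions $\underline\phi$ and $\overline\phi$ are
subsolutions and $\underline\phi\le\overline\phi$. Hence $\phi$ is a subsolution, and
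\begin{equation}\label{eq:parts}
 \phi^+=(\underline\phi)^+,\qquad\phi^-=(\overline\phi)^-,\qquad\phi_1\ge g,\qquad\phi_0\le f .
\end{equation}
On $[\varepsilon,1-\varepsilon]\times D$ it is Lipschitz, with a constant depending only on
$\varepsilon$ and $\diam D$. We have $g\le\underline\phi_t\le\max g$, and
$\underline\phi_t(x)=\max g$ only if $g(x)=\max g$. The analogous statements hold for
$\overline\phi$ and $\min f$. Therefore $M:=\sup|\phi|=\max\{\max g^+,\max f^-\}$, and if $M>0$,
\begin{equation}\label{eq:S}
 \{\phi_t=M\}=S^+:=\{g=M\},\qquad\{\phi_t=-M\}=S^-:=\{f=-M\}\qquad\text{for all }t\in[0,1].
\end{equation}
The sets $S^\pm$ are compact, disjoint and not both empty.

\begin{Proposition}[Dual attainment]\label{prop:dual}
For all $\mu_A,\mu_B\in\Meas^+(D)$ there is a potential with $J(\phi)=\W^2$.
\end{Proposition}

\begin{proof}
\emph{Step 1: there is no duality gap.} On $\Meas(D)^2\times\Meas(X)$ define
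\[
 V(\rho_A,\rho_B,\xi)=\inf\Big\{\int c\dd\gamma+G(\sigma^++\sigma^-+\xi):\
 \gamma\text{ a plan},\ A_\gamma=\rho_A,\ B_\gamma=\rho_B\Big\},
\]
with $\inf\emptyset=\infty$. This function is convex and non-negative, and
$V(\mu_A,\mu_B,0)=\W^2$. Along a weak$^*$ convergent sequence of arguments the admissible plans
have bounded mass. Hence $V$ is sequentially weak$^*$ lower semicontinuous by
Lemma~\ref{lem:G}(a). Since the predual is separable, the Krein--\v Smulian theorem shows that
$V$ is weak$^*$ lower semicontinuous. It is thus the supremum of its weak$^*$ continuous affine
minorants. Given $\varepsilon>0$, we find $f,g\in C(D)$ and $\psi\in C(X)$ such that
\[
 \int c\dd\gamma+G(\zeta)\ge\W^2-\varepsilon+\int g\dd(B_\gamma-\mu_B)-\int f\dd(A_\gamma-\mu_A)
 +\int\psi\dd(\zeta-\sigma^+-\sigma^-)
\]
for all plans $\gamma$ and all $\zeta\in\Meas(X)$. The choice $\gamma=0$ gives
$\int g\dd\mu_B-\int f\dd\mu_A-G^*(\psi)\ge\W^2-\varepsilon$. Next take $\zeta=0$, and let
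$\gamma$ be an arbitrarily large mass on a single segment, placed in $\gamma^0$, $\gamma^+$ or
$\gamma^-$. This gives, respectively,
\[
 g(y)-f(x)\le|x-y|^2,\qquad\underline\phi\le\psi,\qquad-\overline\phi\le\psi .
\]
By \eqref{eq:parts}, the potential generated by $(f,g)$ satisfies $|\phi|\le|\psi|$. By
\eqref{eq:solid} and \eqref{eq:parts}, $J(\phi)\ge\W^2-\varepsilon$.

\emph{Step 2: a uniform bound.} Let $\phi$ be a potential with $J(\phi)\ge-1$ and $M>0$, and put
$m=\mu_A(D)+\mu_B(D)$. If $S^+\ne\emptyset$, then $\phi\ge M-2(\diam D)^2$ on
$[0,\frac12]\times D$. Let $\zeta$ be the uniform measure of mass $m+1$ on this set. Then
\[
 -1\le J(\phi)\le mM-(m+1)\big(M-2(\diam D)^2\big)+G(\zeta),
\]
which bounds $M$ independently of $\phi$. If $S^-\neq\emptyset$, use the negative of the uniform
measure of the same mass on $[\frac12,1]\times D$.

\emph{Step 3: passage to the limit.} Take potentials $\phi^n$ with $J(\phi^n)\to\W^2$. By Step 2
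and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $(0,1)\times D$ to
a bounded continuous function $\psi$, which is non-increasing in time. Extend it by
$\psi_0=f:=\sup_t\psi_t$ and $\psi_1=g:=\inf_t\psi_t$. Then $\psi$ is a subsolution, and $(f,g)$
is admissible in Definition~\ref{def:potential}.

From $\phi^n_1\le\phi^n_t$ we get $\limsup_n\int\phi^n_1\dd\mu_B\le\int\psi_t\dd\mu_B$ for
$0<t<1$, and the right side tends to $\int g\dd\mu_B$ as $t\to1$. Likewise
$\liminf_n\int\phi_0^n\dd\mu_A\ge\int f\dd\mu_A$. For $\zeta\in\Z$, dominated convergence gives
$\int\phi^n\dd\zeta\to\int\psi\dd\zeta$, so $G^*(\psi)\le\liminf_nG^*(\phi^n)$. Hence
$J(\psi)\ge\W^2$. Let $\phi$ be generated by $(f,g)$. Since
$\underline\phi\le\psi\le\overline\phi$, we have $|\phi|\le|\psi|$, and so $J(\phi)\ge J(\psi)$.
\end{proof}

In the rest of this section and in Section~\ref{sec:unique} we assume $\mu_A\ne\mu_B$; otherwise
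the constant path is the only optimal one. We fix a potential $\phi$ with $J(\phi)=\W^2$. Since
$J(0)=0<\W^2$, we have $M>0$. For a source $\zeta_t=z_t\Leb+\zeta_t^\perp$ we put
\[
 \lambda(t)=\frac q\delta\,R(\zeta_t)^{q-1}\qquad(\lambda\equiv1/\delta\text{ if }q=1).
\]

\begin{Theorem}[Characterization of optimal paths]\label{thm:characterization}
A path is optimal if and only if it is induced by a regular plan $\gamma\in\Gamma$ with the
following two properties.
\begin{enumerate}
\item[(O1)] $\gamma$-almost every segment is calibrated by $\phi$.
\item[(O2)] $G(\zeta)<\infty$, and for almost every $t$,
\[
 \phi_t\in\lambda(t)\,\partial r(z_t)\quad\Leb\text{-a.e.},\qquad
 \phi_t=\pm a\lambda(t)\quad(\zeta_t^\perp)^\pm\text{-a.e.}
\]
\end{enumerate}
Every optimal plan has these properties. The function $\lambda$ is the same for all optimal
paths, and $\lambda>0$ and $a\lambda\ge M$ almost everywhere.
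\end{Theorem}

\begin{proof}
For an optimal plan, both inequalities in \eqref{eq:weak} are equalities. The second gives (O1).
The first says that $\zeta$ minimizes $G(\zeta')-\int\phi\dd\zeta'$ over $\zeta'\in\Z$. Take
$\zeta'=\zeta+\varepsilon\one_Y\Leb$ with $Y\subset\{|z|\le n\}$ Borel, and let
$\varepsilon\to0$ from either side. The difference quotients of $R(\zeta'_t)^q$ are bounded by
$C(1+R(\zeta_t)^q)$. By dominated convergence,
\[
 \int_Y\lambda\,r'_-(z)\dd\Leb\le\int_Y\phi\dd\Leb\le\int_Y\lambda\,r'_+(z)\dd\Leb ,
\]
where $r'_\pm$ are the one-sided derivatives. This is the first condition in (O2). The second is
void if $a=\infty$. If $a<\infty$, the variation $\zeta'=\zeta+\varepsilon\one_Y\zeta^\perp$
gives in the same way $\int_Y\phi\dd\zeta^\perp=\int_Ya\lambda\dd|\zeta^\perp|$ for all Borel
$Y\subset X$, which is the second condition.

Conversely, assume (O1) and (O2). For $0<t<1$ the function $\phi_t$ is continuous with
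$\max|\phi_t|=M$, and $\partial r$ takes values in $[-a,a]$. So (O2) implies $\lambda(t)>0$ and
$|\phi_t|\le M\le a\lambda(t)$ on all of $D$, for almost every $t$. For $\zeta'\in\Z$ with
$G(\zeta')<\infty$ we treat the absolutely continuous and singular parts separately and obtain
\[
 \int\phi_t\dd(\zeta_t'-\zeta_t)\le\lambda(t)\big(R(\zeta'_t)-R(\zeta_t)\big)
 \le\frac1\delta\big(R(\zeta'_t)^q-R(\zeta_t)^q\big).
\]
Thus the first inequality in \eqref{eq:weak} is an equality, and by (O1) so is the second. Hence
$\E\le J(\phi)\le\W^2$ by Proposition~\ref{prop:plans}(a).

Finally, let $q>1$. The average of two optimal paths is optimal, $R$ is convex, and
$s\mapsto s^q$ is increasing and strictly convex. So $R(\zeta_t)$ is the same for both paths at
almost every $t$.
\end{proof}

\begin{Remark}\label{rem:verify}
The proof of sufficiency did not use $J(\phi)=\W^2$. If (O1) and (O2) hold for any nonzero
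potential, then the path is optimal and this potential maximizes $J$.
\end{Remark}

Since $\partial r(s)\subset(0,\infty)$ for $s>0$, condition (O2) shows that along every optimal
path
\begin{equation}\label{eq:sign}
 \phi>0\quad\zeta^+\text{-a.e.},\qquad\phi<0\quad\zeta^-\text{-a.e.}
\end{equation}
We shall also use time reversal. It exchanges $\mu_A$ with $\mu_B$ and births with deaths, and
it replaces $\phi_t$ by $-\phi_{1-t}$.

\begin{Proposition}[Singular sources act on mass at rest]\label{prop:singular}
Every calibrated segment with $x\in S^+$ or $y\in S^-$ is at rest. Along every optimal path and
for almost every $t$, the measure $(\zeta_t^\perp)^\pm$ is concentrated on $S^\pm$, and it
vanishes unless $a\lambda(t)=M$. Moreover,
\begin{equation}\label{eq:dominated}
 \int_0^1\zeta_t^\pm|_{S^\pm}\dd t\le(\mu_B-\mu_A)^\pm .
\end{equation}
\end{Proposition}

\begin{proof}
If $\omega$ is calibrated and $x\in S^+$, then $M\ge\phi(t,y)=M+c(\omega)$ by \eqref{eq:S}, so
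$x=y$. The second assertion follows from (O2), $|\phi_t|\le M\le a\lambda(t)$ and \eqref{eq:S}.

Let $\gamma$ be an optimal plan inducing the path. Almost every segment with $x\in S^+$ is at
rest and ends at a point where $\phi=M$. By \eqref{eq:sign} and $\sigma^-=\zeta^-$, these
segments form a $\gamma^-$-null set. So for Borel $Y\subset S^+$,
\[
 \mu_A(Y)+\zeta^+([0,1]\times Y)=(\gamma^0+\gamma^+)(x\in Y)
 \le(\gamma^0+\gamma^+)(y\in Y)=\mu_B(Y).
\]
The statements for $S^-$ follow by time reversal.
\end{proof}

Mass that fades at rest, at the largest marginal price $a$, can be faded in any order.

\begin{Lemma}[Rescheduling]\label{lem:reschedule}
Let $a<\infty$ and let $(\mu,\nu,\zeta)$ be optimal. Let $\xi\in\Z$ satisfy
\[
 \xi_t^\pm\le\zeta_t^\pm|_{S^\pm},\qquad R(\zeta_t)=R(\zeta_t-\xi_t)+a\,w(t)\qquad
 \text{for a.e. }t,
\]
where $w(t)=|\xi_t|(D)$, and put $\bar\xi=\int_0^1\xi_t\dd t$. If $\xi'\in\Z$ satisfies
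\begin{equation}\label{eq:schedule}
 |\xi'_t|(D)=w(t)\quad\text{for a.e. }t,\qquad\int_0^1\xi_t'\dd t=\bar\xi ,
\end{equation}
then $\int_0^1(\xi'_t)^\pm\dd t=\bar\xi^\pm$, and $\zeta-\xi+\xi'$ is the source of an optimal
path with momentum $\nu$.
\end{Lemma}

\begin{proof}
Since $S^+\cap S^-=\emptyset$, we have $\bar\xi^\pm=\int\xi_t^\pm\dd t$ and
$|\bar\xi|(D)=\int w\dd t$. The inequalities $\int(\xi_t')^\pm\dd t\ge\bar\xi^\pm$ are therefore
equalities, by comparison of total masses.

Take an optimal plan $\gamma$ inducing the path. By Proposition~\ref{prop:singular}, $\gamma^+$
dominates the measure on resting segments whose birth distribution is $\xi^+$. Replace this part
by the one with birth distribution $(\xi')^+$, and treat $\gamma^-$ in the same way. The new plan
is regular and lies in $\Gamma$. Its momentum and transport cost are unchanged. By
\eqref{eq:lip}, $R(\zeta_t-\xi_t+\xi_t')\le R(\zeta_t)$. So the induced path is optimal by
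Proposition~\ref{prop:plans}(a).
\end{proof}

One solution of \eqref{eq:schedule} is the \emph{proportional schedule}
$\xi_t'=w(t)\bar\xi/|\bar\xi|(D)$, understood as $0$ if $\bar\xi=0$.

\begin{Theorem}[Existence among densities]\label{thm:densities}
If $\mu_B-\mu_A\ll\Leb$, some optimal path has $\zeta_t\ll\Leb$ for almost every $t$. If
$\mu_A,\mu_B\ll\Leb$, every optimal path has $\mu_t\ll\Leb$ for all $t$. In that case
\eqref{eq:formal} therefore attains its minimum among functions $(\theta,v,z)$ that solve
\eqref{eq:source} in the sense of \eqref{eq:CE}.
\end{Theorem}

\begin{proof}
The first claim is trivial if $a=\infty$. Otherwise apply Lemma~\ref{lem:reschedule} to
$\xi=\zeta^\perp$ with the proportional schedule. Here $\bar\xi\ll\Leb$ by \eqref{eq:dominated}.

For the second claim fix $0<\tau<\tau'<1$. Let $\omega,\tilde\omega$ be calibrated segments that
start at time $0$ in $x,\tilde x$ and last at least until $\tau'$. Put $p=\omega(\tau')$ and
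$\tilde p=\tilde\omega(\tau')$. Calibration and \eqref{eq:sub} give
$|p-x|^2+|\tilde p-\tilde x|^2\le|\tilde p-x|^2+|p-\tilde x|^2$, that is,
$(p-\tilde p)\cdot(x-\tilde x)\ge0$. Hence
\[
 |\omega(\tau)-\tilde\omega(\tau)|\ge(1-\tau/\tau')\,|x-\tilde x| .
\]
So those of these segments that lie in a given Lebesgue null set at time $\tau$ start in a
Lebesgue null set. For an optimal plan they have $(\gamma^0+\gamma^-)$-measure zero, because
$\mu_A\ll\Leb$. Let $\tau'\downarrow\tau$ and note that $\gamma^-(t=\tau)=0$. It follows that the
contribution of $\gamma^0+\gamma^-$ to $\mu_\tau$ is absolutely continuous. The contribution of
$\gamma^+$ is handled by time reversal.
\end{proof}

\section{Uniqueness of the momentum and of the optimal path}\label{sec:unique}

The energy is not strictly convex, and $r$ may be affine on intervals. We show that the affine
pieces of $r$ affect only mass at rest. Write $\gamma^0_\mov$ and $\gamma^\pm_\mov$ for the
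restrictions of a plan to moving segments. A Lipschitz hypersurface is the graph of a Lipschitz
function over a hyperplane (a point if $d=1$). We use the hypothesis
\begin{equation}\tag{H}\label{eq:H}
 \text{at least one of $\mu_A,\mu_B$ gives zero mass to every Lipschitz hypersurface.}
\end{equation}
It holds in particular if one of the two measures has a density.

\begin{Theorem}[Uniqueness]\label{thm:uniqueness}
\begin{enumerate}
\item[(a)] For arbitrary data, $\gamma^+_\mov$ and $\gamma^-_\mov$ are the same for all optimal
plans.
\item[(b)] Assume \eqref{eq:H}. Then $\gamma^0$ is the same for all optimal plans. If $\mu_A$ is
the measure in \eqref{eq:H}, then $\gamma^0$ is concentrated on the graph of the gradient of a
convex function. The momentum $\nu$ and the measures $\int_0^1\zeta_t^\pm\dd t$ are the same for
all optimal paths, and an optimal path is determined by its source.
\item[(c)] Assume \eqref{eq:H} and that $r$ is strictly convex. If $a=\infty$ or
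$\mu_B-\mu_A\ll\Leb$, there is exactly one optimal path, and its source has no singular part.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Let $\Sigma$ be the Borel set of points $(t,x)\in(0,1)\times\operatorname{int}D$ at which
$\phi_t$ is differentiable. It has full Lebesgue measure in $X$. Let $\Sigma_*\subset\Sigma$ be
the set where $\nabla\phi_t(x)\neq0$. Points of $S^\pm$ are extrema of $\phi_t$, so $\Sigma_*$
does not meet $[0,1]\times S^\pm$.

If a calibrated segment with $s<t$ starts at $(s,x)\in\Sigma$, then
$x'\mapsto\phi(s,x')+|y-x'|^2/(t-s)$ is minimal at $x$. Hence $v_\omega=\frac12\nabla\phi_s(x)$.
By Proposition~\ref{prop:singular}, $\sigma^+=\zeta^+$ is concentrated on
$\Sigma\cup([0,1]\times S^+)$, it has no singular part on $\Sigma_*$, and calibrated segments
with $x\in S^+$ are at rest. Therefore $\gamma^+_\mov$ is the image of $z^+\Leb|_{\Sigma_*}$
under
\[
 (s,x)\mapsto\big(s,\,x,\,1,\,x+\tfrac{1-s}2\nabla\phi_s(x)\big).
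\]
By time reversal, $\gamma^-_\mov$ is determined by $z^-\Leb|_{\Sigma_*}$.

It remains to see that $\phi$ and $\lambda$ determine $z$ on $\Sigma_*$. Let $P$ be the countable
set of slopes that $r$ has on nontrivial intervals. For $p\notin P$ the inclusion
$p\in\partial r(s)$ has at most one solution $s$. The gradient of the Lipschitz function $\phi_t$
vanishes almost everywhere on each level set, and hence on $\{\phi_t\in\lambda(t)P\}$. Thus
$\phi/\lambda\notin P$ almost everywhere on $\Sigma_*$, and (O2) determines $z$ there.

(b) By time reversal we may assume that $\mu_A$ is the measure in \eqref{eq:H}. For $n\ge1$ and
$x\in\R^d$ put
\[
 u_n(x)=\sup_{y\in D}\big(\phi(1/n,y)-n|x-y|^2\big).
\]
The function $u_n+n|x|^2$ is finite and convex on $\R^d$. Such a function is differentiable
outside countably many Lipschitz hypersurfaces \cite{Za}. So all $u_n$ are differentiable outside
a $\mu_A$-null set $N$.

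Let $\omega$ be a calibrated segment starting at $(0,x)$, with $x\notin N$ and $t\ge1/n$. Then
\[
 u_n(x)\le\phi(0,x)=\phi\big(1/n,\omega(1/n)\big)-n|x-\omega(1/n)|^2 .
\]
So the supremum defining $u_n(x)$ is attained at $\omega(1/n)$, which gives
$\nabla u_n(x)=2v_\omega$. Define the Borel field $b=\frac12\lim_n\nabla u_n$, with $b=0$ where
the limit does not exist. It depends only on $\phi$. For every optimal plan,
$v_\omega=b(x)$ holds $(\gamma^0+\gamma^-)$-almost everywhere. Consequently
\[
 x_\#\gamma^0_\mov=\mu_A|_{\{b\ne0\}}-x_\#\gamma^-_\mov,\qquad
 y=x+b(x)=\tfrac12\nabla\big(u_1+|\cdot|^2\big)(x)\quad\gamma^0\text{-a.e.}
\]
By (a), $\gamma^0_\mov$ is the same for all optimal plans. So is $\nu$, because only moving
segments contribute to it in \eqref{eq:induced}.

Let $\rho^0,\rho^+,\rho^-$ be the distributions of the positions of the resting segments of
$\gamma^0,\gamma^+,\gamma^-$. The measures
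\[
 \rho_A:=\rho^0+\rho^-=\mu_A-x_\#(\gamma^0_\mov+\gamma^-_\mov),\qquad
 \rho_B:=\rho^0+\rho^+=\mu_B-y_\#(\gamma^0_\mov+\gamma^+_\mov)
\]
do not depend on the optimal plan. Along a calibrated resting segment $\phi$ is constant. By
\eqref{eq:sign}, $\phi_1>0$ holds $\rho^+$-almost everywhere, and $\phi_1\le\phi_0<0$ holds
$\rho^-$-almost everywhere. Hence $\rho^+\perp\rho^-$, so $\rho^\pm=(\rho_B-\rho_A)^\pm$ and
$\rho^0=\rho_A\wedge\rho_B$. This determines $\gamma^0$ and the spatial marginals of
$\sigma^\pm=\zeta^\pm$. Finally, $\nu$ and $\zeta$ determine $\mu$ through \eqref{eq:CE}.

(c) Now $P=\emptyset$, so (O2) determines $z$ almost everywhere. By (b) it suffices to show
$\zeta^\perp=0$, which is clear if $a=\infty$. Let $a<\infty$ and suppose $\zeta^\perp\ne0$. By
Proposition~\ref{prop:singular}, $a\lambda(t)=M$ on a set of times of positive measure. By strict
convexity, $\pm a\notin\partial r(s)$ for all $s$. So (O2) and \eqref{eq:S} force
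$\Leb(S^\pm)=0$. Since $\mu_B-\mu_A\ll\Leb$, inequality \eqref{eq:dominated} shows that
$\zeta^\pm$ vanishes on $[0,1]\times S^\pm$. Hence $\zeta^\perp=0$, a contradiction.
\end{proof}

Part (c) applies to the $L^2(L^2)$ model of \cite{MRSS,LLLO}: a density and an arbitrary measure
are joined by exactly one optimal path. It also applies to two densities in the model of
\cite{MRS} when $r$ is strictly convex, for instance $r(s)=\sqrt{\beta^2+s^2}-\beta$ with
$\beta>0$.

\section{Metrics for which optimal paths are geodesics}\label{sec:metric}

In this section $q=2$. We begin with an elementary observation, for which we claim no priority.
It limits the metric assertion of \cite[Theorem 2.4]{MRS} but does not affect the existence
assertion.

\begin{Proposition}[The triangle inequality]\label{prop:triangle}
If $\W$ satisfies the triangle inequality, then $a<\infty$ and $r=a|\cdot|$. For this $r$,
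\begin{equation}\label{eq:PR}
 \W[\mu_A,\mu_B]^2=\min_{\gamma^0}\Big\{\int|x-y|^2\dd\gamma^0
 +\frac{a^2}\delta\big(\mu_A(D)+\mu_B(D)-2\gamma^0(D\times D)\big)^2\Big\},
\end{equation}
where $\gamma^0\in\Meas^+(D\times D)$ has marginals dominated by $\mu_A$ and $\mu_B$.
\end{Proposition}

\begin{proof}
Let $k,k'\ge0$. A path from $k\Leb$ to $k'\Leb$ has $\int\zeta_t(D)\dd t=(k'-k)|D|$. Jensen's
inequality gives $R(\zeta_t)\ge|D|\,r(\zeta_t(D)/|D|)$, and $r^2$ is convex. So linear
interpolation is optimal, and
\[
 \W[k\Leb,k'\Leb]=\delta^{-1/2}|D|\,r(k'-k).
\]
The triangle inequality for $0,k\Leb,2k\Leb$ gives $r(2k)\le2r(k)$ for all $k>0$. Since $r(k)/k$
is non-decreasing, it is constant.

For $r=a|\cdot|$, the Cauchy--Schwarz inequality in time bounds $F(\gamma)$ from below by the
expression in \eqref{eq:PR}. Equality holds if $\gamma^\pm$ consist of resting segments with
uniformly distributed birth and death times. Now apply Theorem~\ref{thm:existence}.
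\end{proof}

Up to normalization, \eqref{eq:PR} is the distance of Piccoli and Rossi \cite{PR}. For general
$r$ we leave the duration of the path free and charge a price $e>0$ per unit of time. Let
$\cA_T[\mu_A,\mu_B]$ be the infimum of $\int_0^T\cD_t\dd t$ over paths from $\mu_A$ to $\mu_B$ on
the interval $[0,T]$, and set
\[
 d_e[\mu_A,\mu_B]=\inf_{T>0}\big(\cA_T[\mu_A,\mu_B]+eT\big).
\]
This is the classical Maupertuis--Ma\~n\'e construction \cite{CI}; see \cite{Ca} for a recent use
in optimal transport. The point to be proved is that every minimizer with fixed duration is also
a minimizer with free duration for some $e>0$.

\begin{Theorem}[Optimal paths are geodesics]\label{thm:metric}
For every $e>0$, $d_e$ is a metric on $\Meas^+(D)$, and any two measures are joined by a
$d_e$-geodesic. If $\mu_A\ne\mu_B$, then
\[
 \W[\mu_A,\mu_B]^2=\max_{e>0}\big(d_e[\mu_A,\mu_B]-e\big).
\]
For a maximizing $e$, every optimal path from $\mu_A$ to $\mu_B$ satisfies
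\begin{equation}\label{eq:geodesic}
 d_e[\mu_s,\mu_t]=\int_s^t(\cD_\tau+e)\dd\tau\qquad(0\le s\le t\le1),
\end{equation}
and is thus a reparametrized $d_e$-geodesic. If $r=a|\cdot|$, then $d_e=2\sqrt e\,\W$, and
optimal paths are constant speed geodesics for $\W$.
\end{Theorem}

\begin{proof}
Clearly $d_e[\mu_A,\mu_A]=0$. Symmetry follows by time reversal and the triangle inequality by
concatenation. Let $\mu_A\ne\mu_B$. Rescaling $[0,T]$ to $[0,1]$ gives $\cA_T=h(T)/T$, where
\[
 h(T)=\inf\Big\{\int|v|^2\dd\mu+\frac1\delta\int_0^1\big(T\,R(\zeta_t/T)\big)^2\dd t\Big\}
\]
and the infimum is over paths on $[0,1]$. This is our problem for the penalty
$s\mapsto Tr(s/T)$. By Theorem~\ref{thm:existence} the infimum is finite, attained and positive.

The perspective $(T,\zeta_t)\mapsto TR(\zeta_t/T)$ is non-negative, jointly convex, and
non-increasing in $T$. The same holds for its square. Hence $h$ is convex and non-increasing. A
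product of two non-negative, convex, non-increasing functions is convex, so $T\mapsto\cA_T$ is
convex on $(0,\infty)$.

For $T\le1$ we have $\cA_T\ge\W^2/T$. So the continuous function $\cA_T+eT$ tends to infinity at
both ends of $(0,\infty)$. Its minimum is attained and positive, and $d_e$ is a metric. Take a
path on $[0,T]$ that realizes $d_e$. On each of the intervals $[0,s]$, $[s,t]$ and $[t,T]$, the
distance of the end points is at most the integral of $\cD_\tau+e$. The three integrals add up to
$d_e[\mu_A,\mu_B]$. By the triangle inequality, equality holds on each interval. This is
\eqref{eq:geodesic} on $[0,T]$, and reparametrization gives a geodesic.

Always $d_e\le\cA_1+e=\W^2+e$. Let $-e$ be the right derivative of $\cA_T$ at $T=1$. Then
$e=h(1)-h'_+(1)\ge\W^2>0$. By convexity $T=1$ minimizes $\cA_T+eT$, so $d_e=\W^2+e$. Whenever
this equality holds, every optimal path realizes $d_e$ and hence satisfies \eqref{eq:geodesic}.

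If $r=a|\cdot|$, then $h$ is constant. So $d_e=2\sqrt e\,\W$, and the maximizer is
$e=\W[\mu_A,\mu_B]^2$. Put $I=\int_s^t\cD_\tau\dd\tau$. Rescaling gives
$\W[\mu_s,\mu_t]^2\le(t-s)I$, so \eqref{eq:geodesic} implies $I+e(t-s)\le2\sqrt{e(t-s)I}$. Hence
$I=e(t-s)$ and $\W[\mu_s,\mu_t]=(t-s)\sqrt e$.
\end{proof}

\section{All optimal paths for the Huber and \texorpdfstring{$L^1$}{L1} penalties}\label{sec:huber}

We now take $q=2$ and $r=r_\beta$ with $\beta\ge0$, so that $a=1$. Let $\mu_A\ne\mu_B$, let
$\phi$, $M$ and $S^\pm$ be as in Section~\ref{sec:dual}, and let $\|\cdot\|$ be the norm of
$L^2(D)$. Define
\begin{equation}\label{eq:w}
 w(t)=\frac{\big(\delta M^3-\beta\|\phi_t\|^2\big)^+}{2M^2}.
\end{equation}

\begin{Theorem}[Classification]\label{thm:huber}
\begin{enumerate}
\item[(a)] For every optimal path and almost every $t$,
\begin{equation}\label{eq:form}
 \lambda(t)=\max\Big\{M,\Big(\frac\beta\delta\|\phi_t\|^2\Big)^{1/3}\Big\},\qquad
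 \zeta_t=\frac{\beta\,\phi_t}{\lambda(t)}\,\Leb+\xi_t ,
\end{equation}
where $\xi_t^\pm$ is concentrated on $S^\pm$ and $|\xi_t|(D)=w(t)$.
\item[(b)] Along every optimal path, either $R(\zeta_t)=\delta M/2$ for almost every $t$, or
$R(\zeta_t)<\beta|D|/2$ for almost every $t$. In both cases the essential oscillation of
$t\mapsto|\zeta_t|(D)$ is at most $\beta|D|$.
\item[(c)] Assume \eqref{eq:H}. Then $\bar\xi=\int_0^1\xi_t\dd t$ is the same for all optimal
paths, and $\bar\xi^\pm\le(\mu_B-\mu_A)^\pm$. The map $(\mu,\nu,\zeta)\mapsto\xi$ is a bijection
from the set of optimal paths onto
\[
 \Big\{\xi'\in\Z:\ |\xi'_t|(D)=w(t)\text{ for a.e. }t,\quad\int_0^1\xi'_t\dd t=\bar\xi\Big\}.
\]
The optimal path is unique if and only if $\bar\xi$ is zero or a multiple of one Dirac mass.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) For $|p|<1$, the inclusion $p\in\partial r_\beta(s)$ means $s=\beta p$. For $p=\pm1$ it means
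$\pm s\ge\beta$. Hence the pointwise conditions in (O2) say precisely that $\lambda(t)\ge M$ and
$\zeta_t=\beta\phi_t\lambda(t)^{-1}\Leb+\xi_t$, with $\xi_t^\pm$ concentrated on
$\{\phi_t=\pm\lambda(t)\}$. These sets are empty if $\lambda(t)>M$, and they equal $S^\pm$ if
$\lambda(t)=M$. By \eqref{eq:huber} and the definition of $\lambda$,
\begin{equation}\label{eq:balance}
 \frac{\delta\lambda(t)}2=R(\zeta_t)=R(\zeta_t-\xi_t)+|\xi_t|(D)
 =\frac{\beta\|\phi_t\|^2}{2\lambda(t)^2}+|\xi_t|(D).
\end{equation}
If $\lambda(t)>M$, then $\xi_t=0$, so $\delta\lambda(t)^3=\beta\|\phi_t\|^2$ and $w(t)=0$. If
$\lambda(t)=M$, then $\beta\|\phi_t\|^2\le\delta M^3$ and $|\xi_t|(D)=w(t)$.

(b) We have $\|\phi_t\|^2\le M^2|D|$. If $\delta M\ge\beta|D|$, then $\lambda\equiv M$ by
\eqref{eq:form}. Otherwise $\lambda<\beta|D|/\delta$. Since $R(\zeta_t)=\delta\lambda(t)/2$, this
is the stated alternative. The bound on the oscillation follows from
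$R(\zeta_t)\le|\zeta_t|(D)\le R(\zeta_t)+\beta|D|/2$.

(c) By Theorem~\ref{thm:uniqueness}(b), $\bar\xi$ does not depend on the path and the map is
injective. We have $\xi_t^\pm\le\zeta_t^\pm|_{S^\pm}$, so \eqref{eq:dominated} gives the bound on
$\bar\xi^\pm$. By \eqref{eq:balance}, Lemma~\ref{lem:reschedule} applies and shows that the map
is onto.

If $\bar\xi=k\Dirac_{x_0}$, the identity $\int(\xi'_t)^\pm\dd t=\bar\xi^\pm$ from that lemma
forces $\xi'_t=\operatorname{sign}(k)\,w(t)\Dirac_{x_0}$. Otherwise there is a Borel set $Y$ with
$0<|\bar\xi|(Y)<|\bar\xi|(D)$. Choose $\tau$ with $\int_0^\tau w\dd t=|\bar\xi|(Y)$. Use the
proportional schedule for $\bar\xi|_Y$ on $[0,\tau]$, and the one for $\bar\xi|_{D\setminus Y}$
on $[\tau,1]$. This differs from the proportional schedule for $\bar\xi$.
\end{proof}

In the computations of \cite[Section 4]{MRS}, the $L^1$-norm of the source was found to be
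approximately constant in time for the Huber penalty. Part (b) proves this for all data, with an
error that depends only on $\beta$ and $|D|$. The first example shows that $R(\zeta_t)$ need not
be exactly constant, and that a singular source can be unavoidable.

\begin{Example}[Creating a point mass]
Let $d=2$ and $\beta>0$, and let $D$ contain the disc of radius $\sqrt M$ about $x_0$. The pair
$f\equiv M$, $g=M\one_{\{x_0\}}$ generates the potential
\[
 \phi_t(x)=\Big(M-\frac{|x-x_0|^2}{1-t}\Big)^+\quad(t<1),\qquad
 \|\phi_t\|^2=\frac\pi3M^3(1-t).
\]
With $\kappa=\pi\beta/(3\delta)$, formulas \eqref{eq:form} and \eqref{eq:w} become
\[
 \lambda(t)=M\max\big\{1,(\kappa(1-t))^{1/3}\big\},\qquad
 w(t)=\frac{\delta M}2\big(1-\kappa(1-t)\big)^+ .
\]
Let $\zeta_t=\beta\phi_t\lambda(t)^{-1}\Leb+w(t)\Dirac_{x_0}$, and send the mass born at $(s,x)$
along the segment to $(1,x_0)$. These segments are calibrated. Equation \eqref{eq:balance} holds,
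and with it (O2). By Remark~\ref{rem:verify} the induced path is optimal from $0$ to
$m\Dirac_{x_0}$, where $m=\zeta(X)$. By Theorem~\ref{thm:huber}(c) it is the only optimal path.

Here $m=C_1M+C_2M^2$ with constants $C_1,C_2>0$, so every small $m>0$ occurs. Part of the mass is
created on a shrinking disc and travels to $x_0$. The rest comes from a point source, which is
active exactly for $t>1-1/\kappa$. If $\kappa>1$, then $R(\zeta_t)=\delta\lambda(t)/2$ is not
constant.
\end{Example}

\begin{Example}[Hypothesis \eqref{eq:H} cannot be omitted]
Let $\beta=0$. Let $\mu_A$ be a probability measure on a hyperplane with unit normal $n$,
compactly supported in the interior of $D$. Let $\mu_B$ be the sum of its translates by
$\pm\varepsilon n$, where $\varepsilon>0$ is small and $\varepsilon^2<4/\delta$. In
\eqref{eq:PR}, a measure $\gamma^0$ of mass $k\le1$ costs at least
$k\varepsilon^2+(3-2k)^2/\delta$, which is smallest at $k=1$. So it is optimal to move $\mu_A$
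onto either translate and to fade in the other one. These two optimal paths have different
momenta.
\end{Example}

\end{document}
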